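# The Limit of Multi-class Maximum Likelihood under Stochastic Dominance with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic dominance-based rough set model treats $K$ ordered classes by solving $K-1$ binary problems, and leaves the multinomial likelihood aside. We ask what the multinomial maximum likelihood estimator converges to when there are many classes. We consider $n$ independent objects whose $m$ attributes and hidden score have a joint density of finite entropy on the unit cube. The classes are score intervals of length $o(n^{-1/(m+1)})$. We prove that all maximizers of the likelihood converge almost surely to the same limit: the monotone function maximizing the expected logarithm of the product of its partial derivatives. This limit always differs from the true conditional distribution. For a Gaussian copula it is a normal linear model whose coefficients are those of sign-constrained geometric mean regression. We also determine the maximal log-likelihood up to $o(n)$, apart from one constant depending only on $m$, which we evaluate for $m=1$.

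**Keywords:** Dominance-based Rough Set Approach, Ordinal Classification, Stochastic Dominance, Maximum Likelihood Estimation, Graph Entropy, Geometric Mean Regression.

## 1 Introduction

In ordinal classification with monotonicity constraints, each of $n$ objects has a vector $x_i$ of $m$ ordered attributes and a class index $y_i\in\{1,\dots,K\}$. We write $x\succeq x'$ if $x$ is at least as large as $x'$ on every attribute. Kotłowski, Dembczyński, Greco and Słowiński [15] built a stochastic rough set model on the *stochastic dominance principle*
$$x\succeq x'\ \Longrightarrow\ \Pr(y\ge k|x)\ge \Pr(y\ge k|x')\qquad\text{for all }k. \tag{1}$$
In this model the lower approximation of the class union $Cl_k^{\ge}$ consists of the objects with $\Pr(y\ge k|x_i)\ge\alpha$. For two classes, the maximum likelihood (ML) estimator of these probabilities is an isotonic regression. For more classes, Section 10 of [15] writes down the multinomial likelihood, notes that its maximizer need not be unique, and solves $K-1$ binary problems instead.

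We ask what the discarded estimator estimates, and we answer this for fine class scales. The lack of uniqueness turns out to vanish in the limit. However, the limit solves a variational problem in which the class and the attributes play symmetric roles, and it is not the true distribution.

Two cases illustrate the answer. Express the attributes and the hidden score in standard normal units, as $\tilde x_t$ and $\tilde v$.

- If all these variables are independent, the fitted law of $\tilde v$ given $x$ tends to $N(\tilde x_1+\dots+\tilde x_m,\ m+1)$. The true law is $N(0,1)$.
- If $m=1$ and the pair is jointly normal with correlation $\tau$, the fitted law tends to $N(\tilde x,\ 2(1-\tau))$. The true law is $N(\tau\tilde x,\ 1-\tau^2)$.

ML estimation of two stochastically ordered distributions goes back to [2], and its consistency is studied in [20]. For many distributions, the literature has concentrated on the binary decomposition [10, 17]. It is known there as isotonic distributional regression, and under regularity conditions it is consistent even for a continuous response [12]. To our knowledge, the limit of the multinomial estimator has not been identified.

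Our analysis passes through the graph entropy [14] of a random partial order. For uniform points in dimension $d$, the results of Brightwell [1] and Kahn and Kim [13] give this entropy as $\frac1d\ln n+O(1)$. We obtain it up to $o(1)$, for every density of finite entropy, together with the shape of the optimizer. Nicolay [18] recently found a variational formula for the entropy of random interval orders. Elvey Price and Park [11] showed that uniform points conditioned to form an antichain concentrate on a hyperplane in normal units. That hyperplane is the median surface in our first example. The general plan of our proof, which is to solve a local problem and patch its solutions together, follows the variational principles of [6, 8, 21].

Sections 2 and 3 describe the estimator and state the main theorem. Sections 4–7 prove it. Sections 8 and 9 solve the limit problem for Gaussian data and characterize its solution for a single attribute. We do not treat coarse class scales, such as a fixed $K$, and we give no rates of convergence.

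## 2 Multinomial likelihood and inconsistent objects

All scales are ordinal, so we code them by numbers in $[0,1]$. Object $i$ has attributes $x_i\in[0,1]^m$ and a hidden score $v_i\in[0,1]$. Put
$$d=m+1,\qquad \nu=n^{1/d},\qquad I=[0,1]^d,\qquad Z_i=(1-x_{i1},\dots,1-x_{im},\,v_i).$$
The points $Z_1,Z_2,\dots$ are independent, with common law $P$ and density $\rho$ on $I$. For sample size $n$, the score axis is cut deterministically into $K=K_n$ consecutive intervals of length at most $\Delta_n$, and $y_i$ is the index of the interval containing $v_i$. Throughout the paper we assume
$$\int_I\rho\ln\rho<\infty,\qquad \nu\Delta_n\to0. \tag{2}$$
For classes of equal length, the second condition reads $K_n/n^{1/(m+1)}\to\infty$. The true distribution may or may not satisfy (1).

A *model* is a family of distribution functions $F(k|x)$ on the classes that is nonincreasing in $x$. This is condition (1). A family given only at the training objects extends to a model by $F(k|x)=\min\{F(k|x_i):x\succeq x_i\}$, where an empty minimum is $1$ for $k\geq1$.

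For $z=(1-x,v)$ we write $F(z)=F(k|x)$, where $k$ is the class of $v$. Every model then belongs to the set $\mathcal F$ of functions $I\to[0,1]$ that are nondecreasing in each coordinate. An *ML estimator* $\hat F_n$ is any model maximizing $\sum_i\ln p_i$, where
$$p_i=F(y_i|x_i)-F(y_i-1|x_i).$$
This is problem (59)–(60) of [15], with the constraints read in the cumulative form (1).

A *chain* is a set of points that is totally ordered by the coordinatewise order. A chain of sample points is *strict* if its members have different classes. Thus two objects are inconsistent exactly when they form a strict chain. We write $p(C)$ for the sum of the weights $p_i$ over $C$.

**Lemma 1** *The probabilities given by any model satisfy*
$$p_j\le F(Z_j)-F(Z_i)\qquad\text{whenever } Z_i\le Z_j,\ y_i\ne y_j, \tag{3}$$
*and $p(C)\le1$ for every strict chain $C$. Conversely, if $p\ge0$ and $p(C)\le 1$ for every strict chain, then some model gives each label $y_i$ probability at least $p_i$.*

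**Proof.** Under the conditions of (3), $F(y_j-1|x_j)\ge F(y_i|x_j)\ge F(y_i|x_i)$, which proves (3). Summing (3) along a strict chain, and using $p_i\le F(Z_i)$ for its first member, gives $p(C)\le1$.

For the converse, set $F(K|x)=1$. For $k<K$, let $F(k|x)$ be the largest weight of a strict chain of objects with $x_i\succeq x$ and $y_i\le k$. This is a model. Object $j$ can be appended to any chain counted in $F(y_j-1|x_j)$, so $F(y_j|x_j)\ge F(y_j-1|x_j)+p_j$. ■

By strict concavity, all ML estimators give the observed labels the same probabilities $\hat p_i$. These maximize $\sum_i\ln p_i$ under the strict chain constraints.

The graph $\Gamma_n$ of inconsistent pairs is a comparability graph, as is known from work on relabelling [19], and hence it is perfect. By Chvátal's theorem [5], the constraints describe its stable set polytope. The minimum of $-\frac1n\sum_i\ln p_i$ over this polytope is, by definition, the graph entropy $H(\Gamma_n)$. Lemma 1 is thus a form of the interval description of poset entropy in [3]. We study the normalized log-likelihood
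$$L_n=\frac1n\sum_{i=1}^n\ln(\nu\hat p_i)=\frac1d\ln n-H(\Gamma_n). \tag{4}$$

## 3 The limit problem

A coordinatewise monotone function is differentiable almost everywhere [4]. For a bounded nondecreasing $F$, define
$$h_F=\frac1d\ln\frac{\partial_1F\cdots\partial_dF}{\rho},\qquad \Lambda(F)=\int h_F\,dP. \tag{5}$$
We have $\rho\ln^+(\partial_tF/\rho)\le\partial_tF$ and $\int\partial_tF\le\sup F-\inf F$. Together with (2), this shows that $\Lambda$ is well defined in $[-\infty,\infty)$ and bounded above on $\mathcal F$. It is concave. It is finite at $\ell/d$, where $\ell(z)=z_1+\dots+z_d$.

**Lemma 2** *If $F$ maximizes $\Lambda$ on $\mathcal F$, then $F(z)$ is uniform on $[0,1]$ under $P$. Any two maximizers agree $P$-almost everywhere.*

**Proof.** Let $g$ be continuous with $\int_0^1g=0$, and put $\psi(u)=u+\varepsilon\int_0^ug$. For small $\varepsilon$ of either sign, $\psi\circ F\in\mathcal F$, so
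$$0\ge\Lambda(\psi\circ F)-\Lambda(F)=\int\ln(1+\varepsilon g(F))\,dP.$$
Hence $\int g(F)\,dP=0$, which proves uniformity. If $F$ and $F'$ are maximizers, so is $(F+F')/2$. All three have second moment $1/3$, so $\int(F-F')^2dP=0$. ■

We can now state the main result.

**Theorem 3** *Assume (2). Then $\Lambda$ has a maximizer $F_\rho$ on $\mathcal F$. With probability one, for every choice of the ML estimators,*
$$\int|\hat F_n-F_\rho|\,dP\to0\qquad\text{and}\qquad L_n\to c_d+\Lambda(F_\rho), \tag{6}$$
*where $c_d$ is a finite constant depending only on $d$.*

The functional $\Lambda$ treats all coordinates alike, so the limit does not register which variable is the decision. The scale in (2) cannot be lowered in (6). Indeed, $p_i\equiv1/K$ is feasible, so $L_n\ge\ln(\nu/K)$, which exceeds the stated limit when $K/\nu$ is small.

The next theorem shows that the limit always errs in the same direction.

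**Theorem 4** *For every attribute $t\le m$, $\operatorname{Cov}_P(x_t,F_\rho(z))<0$. In particular, $F_\rho$ is not the true conditional distribution function of the score.*

**Proof.** Write $F=F_\rho$. For $0<\varepsilon<1$, the function $F+\varepsilon z_tF(1-F)$ belongs to $\mathcal F$. Its partial derivatives are those of $F$ multiplied by $1+\varepsilon z_t(1-2F)\in(0,2)$, with the additional term $\varepsilon F(1-F)$ in direction $t$. Therefore
$$0\ge\int\ln\big(1+\varepsilon z_t(1-2F)\big)dP+\frac1d\int\ln\Big(1+\frac{\varepsilon F(1-F)}{2\,\partial_tF}\Big)dP.$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Fatou's lemma and Lemma 2 give $\int z_t(1-2F)\,dP<0$. Since $\int F\,dP=\frac12$ and $z_t=1-x_t$, this integral equals $2\operatorname{Cov}_P(x_t,F)$. Finally, the true conditional distribution function, evaluated at the score, is independent of $x$. ■

In other words, objects with a high value of an attribute tend to fall low in their fitted distribution. The estimator overstates the influence of every attribute.

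## 4 Extreme probabilities and shared classes

We repeatedly use the following consequence of McDiarmid's inequality [16] and the Borel–Cantelli lemma.

**(C)** If moving one sample point changes a statistic $f_n$ by $O(\ln n)$, then $(f_n-\mathbb Ef_n)/n\to0$ almost surely.

Also, if $\bar\rho$ is obtained by averaging $\rho$ over the pieces of a partition, Jensen's inequality gives
$$\int\bar\rho\,\mathbf 1\{\bar\rho>D\}\le2\int(\rho-D/2)^+, \tag{7}$$
and the right side tends to $0$ as $D\to\infty$.

Let $M=\lceil\nu\rceil$, cut $I$ into $M^d$ equal *cells*, and let $N_i$ be the number of sample points in the cell of $Z_i$. A chain meets at most $dM$ cells. Hence the weights $p_i^\circ=1/(dMN_i)$ satisfy
$$p^\circ(C)\le1\ \text{ for every chain }C,\qquad \nu p_i^\circ\ge\frac1{2dN_i}. \tag{8}$$

**Lemma 5** *There is a nonincreasing function $\beta$, with $\beta(T)\to0$ as $T\to\infty$, such that almost surely, for all $T\ge1$,*
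$$\limsup_n\frac1n\sum_i\ln^+\frac{N_i}T\le\beta(T),\qquad \limsup_n\frac1n\sum_i\ln^+\frac{\nu\hat p_i}T\le\beta(T).$$

**Proof.** Let $\bar\rho$ be the cell average of $\rho$. Then $\mathbb E[N_1|Z_1]\le1+\bar\rho(Z_1)$. Jensen's inequality, applied twice, gives
$$\mathbb E\ln\Big(1+\frac{N_1}T\Big)\le\int\bar\rho\ln\Big(1+\frac{1+\bar\rho}T\Big)\le\int\rho\ln\Big(1+\frac{1+\rho}T\Big)=:\beta_0(T).$$
By (2) and dominated convergence, $\beta_0(T)\to0$. Applying (C) to $\sum_i\ln(1+N_i/T)$ proves the first bound with $\beta_0$. It suffices to do so for rational $T$, by monotonicity and the continuity of $\beta_0$.

The cells split into at most $dM^{d-1}$ diagonals in direction $(1,\dots,1)$. For large $n$ we have $\Delta_n<1/M$, so points taken from every second cell of a diagonal, one from each, form a strict chain. Choosing the largest $\hat p_i$ in each cell, we obtain
$$\sum_i\frac{\nu\hat p_i}{N_i}\le2d\nu M^{d-1}\le2^dd\,n.$$
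Since $\ln^+(\nu\hat p_i/T)\le\ln^+(N_i/\sqrt T)+\nu\hat p_i/(N_i\sqrt T)$, both bounds hold with $\beta(T)=\beta_0(\sqrt T)+2^dd/\sqrt T$. ■

Inequality (3) says nothing about two objects of the same class. The next lemma shows that, under (2), such pairs do not matter.

**Lemma 6** *There are numbers $\varepsilon_n\to0$ and index sets $R_n$, with $|R_n|=o(n)$ almost surely, such that for every $\gamma>0$ and every chain $C$ avoiding $R_n$,*
$$\sum_{i\in C}\min(\hat p_i,\gamma/\nu)\le\hat F_n(\max C)-\hat F_n(\min C)+\gamma\varepsilon_n. \tag{9}$$

**Proof.** Let $q=\lceil\nu(\nu\Delta_n)^{1/(2m)}\rceil$, so that $q=o(\nu)$. Cut the attribute space into $q^m$ equal cubes. A *block* is the product of such a cube and a class interval. Its volume is at most $(\nu\Delta_n)^{1/2}/n$.

Let $R_n$ consist of the objects that share a block with another object. By (7), for every $D$,
$$\mathbb E|R_n|/n\le D(\nu\Delta_n)^{1/2}+2\int(\rho-D/2)^+.$$
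Hence $\mathbb E|R_n|=o(n)$, and (C) gives $|R_n|=o(n)$ almost surely.

Along a chain the attribute cube changes at most $mq$ times. If the chain avoids $R_n$, at most $mq$ of its members therefore have the same class as their predecessor. Bound the terms of these members, and of the first member, by $\gamma/\nu$. Bound all other terms by (3). This gives (9) with $\varepsilon_n=(1+mq)/\nu$. ■

## 5 The local problem

In this section we define $c_d$ through a version of the ML problem in which the distribution function is nearly linear.

Let $\omega\subset I$ be finite and $0<\varepsilon\le1$. Weights $w\ge0$ on $\omega$ are *admissible* if
$$w(C)\le\ell(\max C)-\ell(\min C)+\varepsilon\qquad\text{for every chain }C\subset\omega.$$
For $T\ge3$, let $g_T(u)$ be the logarithm of $u$ after clipping $u$ to $[1/T,T]$. For $\lambda>0$, let $S(\omega)$ be the maximum of $\sum_{z\in\omega}g_T(\lambda^{1/d}w_z)$ over admissible weights. Admissible weights remain admissible when restricted or extended by zero. Thus adding or deleting a point changes $S$ by at most $\ln T$.

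With $\Pi_\lambda$ a Poisson process of intensity $\lambda$ on $I$, put
$$s(\lambda,T,\varepsilon)=\frac{\mathbb E\,S(\Pi_\lambda)}\lambda,\qquad c(T)=\inf_{0<\varepsilon\le1}\ \limsup_{\lambda\to\infty}\,s(\lambda,T,\varepsilon).$$
Note that $s$ is nondecreasing in $\varepsilon$.

The numbers $c(T)$ are bounded. To see this, use $M^d$ cells with $M=\lceil\lambda^{1/d}\rceil$, and let $N_z$ count the points of $\Pi_\lambda$ in the cell of $z$. Then $\mathbb E\sum_zN_z\le2\lambda$.

- A chain from $u$ to $u'$ meets at most $M\ell(u'-u)+d+1$ cells, so the weights $1/(MN_z)$ are admissible for large $\lambda$. They give $S\ge-\sum_z\ln(2N_z)\ge-\sum_zN_z$. Hence $c(T)\ge-2$.
- Admissible weights have chain sums at most $d+1$, so summing along diagonals gives $\sum_zw_z/N_z\le(d+1)dM^{d-1}$. Also $g_T(\lambda^{1/d}w_z)\le\ln N_z+\lambda^{1/d}w_z/N_z$. Hence $c(T)\le2+d(d+1)$.

Fix a sequence $\mathcal T$ of integers tending to infinity along which $c(T)$ converges, and call the limit $c_d$. It depends only on $d$.

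We now transfer the local problem to other gradients and densities. Given $a\in(0,\infty)^d$ and $r,b>0$, consider a box $B=u+\prod_t[0,b/a_t]\subset I$. Put
$$\theta=(a_1\cdots a_d/r)^{1/d},\qquad\lambda_B=nr|B|=(\nu b/\theta)^d.$$
Let $S_n(B)$ be the maximum of $\sum_{Z_i\in B}g_T(\nu p_i/\theta)$ over weights $p\geq0$ satisfying
$$p(C)\le a\cdot(\max C-\min C)+\varepsilon b\qquad\text{for every chain }C\text{ of sample points in }B. \tag{10}$$
Rescaling $B$ to $I$ and putting $w=p/b$ shows that $S_n(B)$ is the value of $S$ at the rescaled points, with $\lambda=\lambda_B$. This scaling is the source of the product of derivatives in (5).

**Lemma 7** *Fix $T$ and $\varepsilon$. For each $n$, take a deterministic finite family of such boxes with disjoint interiors, each with its own parameters. Then almost surely*
$$\Big|\sum_BS_n(B)-\sum_B\lambda_B\,s(\lambda_B,T,\varepsilon)\Big|\le n\ln T\sum_B\int_B|\rho-r_B|+o(n).$$

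**Proof.** Replacing $n$ by a Poisson number with mean $n$ adds or deletes at most $\sqrt n$ points on average. It yields a Poisson process of intensity $n\rho$. Thinning and superposition change the intensity on $B$ to $nr_B$, and affect $n\int_B|\rho-r_B|$ points on average. Each added or deleted point changes the sum by at most $\ln T$. This proves the bound for the expectation, and (C) completes the proof. ■

## 6 Upper bound for the likelihood

In this section and the next, the constants in $O(\delta)$ depend only on $d$.

**Lemma 8** *With probability one the following holds. If $\hat F_n\to F\in\mathcal F$ almost everywhere along a subsequence, then $\limsup L_n\le c_d+\Lambda(F)$ along that subsequence.*

**Proof.** We work on the event where Lemmas 5 and 6 hold, and where Lemma 7 and the law of large numbers hold for every fixed box with rational parameters, all $T\in\mathcal T$ and all rational $\varepsilon$. This event has probability one.

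Adding $\eta\ell$ to $F$ and to $\hat F_n$ preserves (9), and $\Lambda(F+\eta\ell)\downarrow\Lambda(F)$ as $\eta\downarrow0$. We may therefore assume $\partial_tF\ge\eta>0$, so that $h=h_F$ is $P$-integrable.

*Choice of parameters.* Fix $\delta\in(0,1)$ and choose, in this order:

1. $T_0\ge3$ with $\beta(T_0)\le\delta$.
2. $\mu>0$ such that $\mu\ln T_0\le\delta$, and $\int_E|h|\,dP\le\delta$ whenever $P(E)\le\mu$.
3. $A>1$ with $P(E_A)>1-\mu$. Here $E_A$ is the set of interior points at which $F$ is differentiable, which are Lebesgue points of $\rho$ and $\rho h$, and at which $\rho$ and all $\partial_tF$ lie in $(1/A,A)$.
4. $T\in\mathcal T$ with $T\geq A^2$, $\beta(T/A^2)\le\delta$ and $c(T)<c_d+\delta$.
5. A rational $\varepsilon$ with $\limsup_\lambda s(\lambda,T,\varepsilon)\le c_d+\delta$.

*Covering.* For $z\in E_A$, take rational $a_t,r\in(1/A,A)$ close enough to $\partial_tF(z)$ and $\rho(z)$. Then $\theta\ge A^{-2}$, and every sufficiently small box $B\ni z$ with these parameters has three properties:

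(i) the function $F(u)-a\cdot u$ oscillates by at most $\varepsilon b/4$ on the concentric box $2B\subset I$ of twice the size;

(ii) $\ln T\int_B|\rho-r|\le\delta P(B)$;

(iii) $P(B)\ln\theta\le\int_Bh\,dP+\delta P(B)$.

These boxes have bounded eccentricity. By Vitali's covering theorem, there are finitely many disjoint ones, with rational parameters, whose union $W$ satisfies $P(W)\ge1-\mu$.

*One box.* Fix one of these boxes $B$. Choose finitely many points of $2B$ at which $\hat F_n\to F$, so that each $u\in B$ lies between two of them, $u^-\le u\le u^+$, with $a\cdot(u^+-u^-)\le\varepsilon b/16$. By monotonicity and (i), $\hat F_n(u)-a\cdot u$ oscillates by at most $\varepsilon b/2$ on $B$ for large $n$.

Put $p_i=\min(\hat p_i,\theta T/\nu)$ for $i\notin R_n$, and $p_i=0$ for $i\in R_n$. By (9), these weights satisfy (10) for large $n$. The cap does not change the value of $g_T$, and $|R_n|=o(n)$. Hence
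$$\sum_{Z_i\in B}g_T(\nu\hat p_i/\theta)\le S_n(B)+o(n).$$
By Lemma 7 and (ii), the right side is at most $nP(B)(c_d+O(\delta))+o(n)$.

*Summation.* For $Z_i\in B$ we have
$$\ln(\nu\hat p_i)\le\ln\theta+g_T(\nu\hat p_i/\theta)+\ln^+(\nu\hat p_iA^2/T).$$
For $Z_i\notin W$ we have $\ln(\nu\hat p_i)\le\ln T_0+\ln^+(\nu\hat p_i/T_0)$. Summing, and using Lemma 5 and (iii), we obtain
$$\limsup L_n\le\int_Wh\,dP+c_dP(W)+O(\delta)\le\Lambda(F)+c_d+O(\delta).$$
Since $\delta$ is arbitrary, the lemma follows. ■

## 7 Lower bound and convergence

We now patch local solutions into a feasible vector. The slack $\varepsilon b$ in (10) is paid once for each box that a chain visits, and these payments add up to a relative error of about $\varepsilon$.

**Lemma 9** *Let $F\in\mathcal F$ be continuously differentiable on $I$, with positive partial derivatives. Then $\liminf L_n\ge c_d+\Lambda(F)$ almost surely.*

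**Proof.** Fix $\delta\in(0,1/4)$, and put $\varepsilon=\delta$ and $h=h_F$. Cut $I$ into $J^d$ equal cubes $Q$. Let $r_Q$ be the mean of $\rho$ on $Q$, and let $a_Q$ be the coordinatewise minimum of $\nabla F$ on $Q$.

Call $Q$ *good* if $1/A\le r_Q\le A$, and let $W$ be the union of the good cubes. By (7), $P(W^c)\to0$ as $A\to\infty$, uniformly in $J$. On good cubes, the value $\theta_Q$ determined by $a_Q$ and $r_Q$ is at most $\Theta=A^{1/d}\max_t\|\partial_tF\|_\infty$.

*Choice of parameters.* Choose, in this order:

1. $T_0\geq1$ with $\beta(T_0)\le\delta$.
2. $A$ such that $P(W^c)\ln(2dT_0/\delta)\le\delta$ and $\int_{W^c}|h|\,dP\le\delta$ for all $J$.
3. $T\in\mathcal T$ with $T\ge2d\Theta/\delta$, $\beta(\delta T/(2d\Theta))\le\delta$ and $c(T)>c_d-\delta$.
4. $\lambda$ with $s(\lambda,T,\delta)\ge c_d-\delta$.
5. $J$ such that $\ln T\sum_Q\int_Q|\rho-r_Q|\le\delta$ and $\nabla F\le e^\delta a_Q$ on each $Q$.

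Jensen's inequality gives $\int_Q\rho\ln\rho\ge P(Q)\ln r_Q$. Hence, for good cubes,
$$P(Q)\ln\theta_Q\ge\int_Qh\,dP-\delta P(Q). \tag{11}$$

*Construction.* Fill each good cube, up to volume $o(1)$, with a regular grid of boxes having parameters $a_Q$, $r_Q$ and $b=\theta_Q\lambda^{1/d}/\nu$. Every box has $\lambda_B=\lambda$. Let $p'$ consist of weights attaining $S_n(B)$ in each box, and of zeros elsewhere. By Lemma 7, almost surely
$$\liminf\frac1n\sum_BS_n(B)\ge P(W)(c_d-\delta)-\delta. \tag{12}$$

*Feasibility.* Let $C$ be a chain, and let $u$ and $u'$ be its first and last points in a good cube $Q$. The chain visits at most $a_Q\cdot(u'-u)/b+d+1$ boxes of $Q$, each in one consecutive segment. Summing (10) over these segments gives
$$p'(C\cap Q)\le(1+\delta)\,a_Q\cdot(u'-u)+(d+1)\delta b\le(1+\delta)\big(F(u')-F(u)\big)+(d+1)\delta b.$$
The number of cubes is fixed and $b\to0$. So for large $n$, every chain has $p'(C)\le1+2\delta$. By (8), the vector $p=(1-3\delta)p'+\delta p^\circ$ then has all chain sums at most $1$. Lemma 1 gives $L_n\ge\frac1n\sum_i\ln(\nu p_i)$.

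*Value.* For a point in a box of $Q$,
$$\ln(\nu p_i)\ge\ln\theta_Q+g_T(\nu p_i'/\theta_Q)+\ln(1-3\delta)-\ln^+\frac{2d\Theta N_i}{\delta T}.$$
If $\nu p'_i/\theta_Q\ge1/T$, this follows from $p_i\ge(1-3\delta)p_i'$. Otherwise it follows from $p_i\ge\delta p_i^\circ$ and (8). For a point outside all boxes, (8) gives
$$\ln(\nu p_i)\ge-\ln(2dT_0/\delta)-\ln^+(N_i/T_0).$$
By (C), the proportion of points in the boxes of $Q$ tends to $P(Q)$, and the proportion outside all boxes tends to $P(W^c)$. Summing, and using (11), (12) and Lemma 5, we obtain $\liminf L_n\ge\Lambda(F)+c_d-O(\delta)$. Let $\delta\to0$ along a sequence. ■

**Proof of Theorem 3.** Take any $F\in\mathcal F$. Extend it to $\mathbb R^d$ by coordinatewise projection onto $I$, and let $F_\sigma$ be its convolution with a smooth, compactly supported probability kernel of width $\sigma$. Then $\nabla F_\sigma\to\nabla F$ at every interior point of differentiability. For $0<\eta<1$, the functions
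$$F_{\sigma,\eta}=(1-\eta)F_\sigma+\eta\ell/d \tag{13}$$
satisfy the assumptions of Lemma 9. By Fatou's lemma,
$$\liminf_{\sigma\to0}\Lambda(F_{\sigma,\eta})\ge\Lambda(F)+\ln(1-\eta).$$
Applying Lemma 9 to a countable family of such functions gives $\liminf L_n\ge c_d+\sup_{\mathcal F}\Lambda$ almost surely.

By Helly's selection argument, every subsequence of $(\hat F_n)$ has a further subsequence converging almost everywhere to some $F\in\mathcal F$. Along it, Lemma 8 gives
$$c_d+\sup_{\mathcal F}\Lambda\le\liminf L_n\le\limsup L_n\le c_d+\Lambda(F).$$
Thus $F$ is a maximizer, and by Lemma 2 it is determined $P$-almost everywhere. Both limits in (6) hold along the further subsequence, and therefore along the whole sequence. ■

## 8 Gaussian data and lower approximations

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\tilde x_t=\Phi^{-1}(x_t)$, $\tilde v=\Phi^{-1}(v)$ and $\xi=(-\tilde x,\tilde v)$. Suppose that $\xi\sim N(0,\Sigma)$ for a nonsingular correlation matrix $\Sigma$. Then $\int\rho\ln\rho=-\frac12\ln\det\Sigma$ is finite.

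The function $\sum_t\ln a_t-\frac d2a^\top\Sigma a$ is strictly concave on $(0,\infty)^d$, and it tends to $-\infty$ at the boundary and at infinity. Its maximizer is the unique positive solution of
$$a_t\,(\Sigma a)_t=1/d,\qquad t=1,\dots,d. \tag{14}$$

**Theorem 10** *For such data, with $a$ given by (14),*
$$F_\rho=\Phi(a\cdot\xi),\qquad\Lambda(F_\rho)=\frac1d\Big(\sum_t\ln a_t+\frac12\ln\det\Sigma\Big).$$
*Thus, under (2), the fitted law of $\tilde v$ given $x$ tends to $N\big(\sum_{t\le m}(a_t/a_d)\tilde x_t,\ a_d^{-2}\big)$.*

**Proof.** The ratio in (5) is unchanged if the derivatives and the density are both taken in the coordinates $\xi$. We use these coordinates.

Put $\zeta=a\cdot\xi$ and $e=\Sigma a$. By (14), $\zeta\sim N(0,1)$ and $e_t=1/(da_t)>0$. The vector $w=\xi-\zeta e$ is uncorrelated with $\zeta$, and hence independent of it. Let $F_*=\Phi(\zeta)$. For any $F\in\mathcal F$, the inequality $\ln u\le u-1$ gives
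$$\Lambda(F)-\Lambda(F_*)=\frac1d\sum_t\mathbb E\ln\frac{\partial_tF}{a_t\phi(\zeta)}\le\mathbb E\,\frac{e\cdot\nabla F}{\phi(\zeta)}-1=\mathbb E\int_{\mathbb R}e\cdot\nabla F(w+ue)\,du-1.$$
Along each line in direction $e$, the function $F$ is nondecreasing with values in $[0,1]$. The last integral is therefore at most $1$, and $F_*$ is a maximizer.

The value of $\Lambda(F_*)$ follows because $\mathbb E\ln\phi(\zeta)=-\frac12(1+\ln2\pi)$ and $\xi$ has entropy $\frac d2(1+\ln2\pi)+\frac12\ln\det\Sigma$. ■

The direction of $a$ minimizes $\mathbb E(a\cdot\xi)^2/(a_1\cdots a_d)^{2/d}$ over positive vectors. The distance from $\xi$ to the hyperplane $a\cdot\xi=0$ along axis $t$ is $|a\cdot\xi|/a_t$, so this criterion is the mean square of the geometric mean of the $d$ distances. The limiting median surface is therefore the *geometric mean regression* hyperplane [9, 22], with the signs fixed by monotonicity.

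For $\Sigma$ equal to the identity, $a_t=d^{-1/2}$. For $m=1$ and $\operatorname{Corr}(\tilde x,\tilde v)=\tau$, we get $a_1=a_2=(2(1-\tau))^{-1/2}$. These are the two examples of the introduction. In the second one the slope equals $1$ for every $\tau\in(-1,1)$.

We now return to rough approximations.

**Corollary 11** *Let $\rho\equiv1$, and take an even number $K_n$ of equal classes with $K_n/n^{1/(m+1)}\to\infty$. Let $k=K_n/2+1$ and $\frac12<\alpha<1$. The true lower approximations of $Cl_k^\ge$ and $Cl_{k-1}^\le$ are empty. When they are computed from an ML estimator, the fraction of training objects in each of them tends almost surely to*
$$1-\Phi\Big(\sqrt{1+1/m}\;\Phi^{-1}(\alpha)\Big).$$

**Proof.** The true probabilities of both unions equal $\frac12$. The functions $\hat F_n$ are monotone and $F_\rho$ is continuous, so the convergence in (6) is uniform on compact subsets of the interior of $I$. The estimate of $\Pr(y\ge k|x)$ thus tends locally uniformly to $\Phi(\sum_t\tilde x_t/\sqrt{m+1})$. Since $\sum_t\tilde x_t\sim N(0,m)$, the claim follows from the law of large numbers. ■

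For example, with four attributes and $\alpha=\frac34$, each lower approximation contains about $22.5\%$ of the objects in the limit, although the labels are pure noise. For the binary procedure of [15], both fractions tend to zero in probability, by the consistency theorem of [12].

## 9 A single attribute

For $m=1$, reversing the attribute exchanges consistent and inconsistent pairs of objects from different classes. This symmetry determines $c_2$ and gives a first-order system for the limit, for every density satisfying (2).

We use the coordinates $(x,v)$. Let $F$ denote a function with values in $[0,1]$ that is nonincreasing in $x$ and nondecreasing in $v$. Let $G$ denote one that is nondecreasing in both. Write $\Lambda'$ for the functional (5) of the reversed problem, and $G_\rho$ for its maximizer.

**Theorem 12** *We have $c_2=\frac12\ln2$. A pair $(F,G)$ equals $(F_\rho,G_\rho)$ $P$-almost everywhere if and only if*
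$$|\partial_xF|\,\partial_vG=\partial_vF\,\partial_xG=\rho/2\qquad P\text{-almost everywhere}. \tag{15}$$
*Moreover, $F_\rho$ and $G_\rho$ are independent and uniform under $P$.*

**Proof.** Choose the classes so fine that two objects share a class with probability at most $n^{-2}$. Almost surely, for large $n$, the inconsistency graph of the reversed sample is then the complement $\overline\Gamma_n$ of $\Gamma_n$. A perfect graph on $n$ vertices satisfies $H(\Gamma_n)+H(\overline\Gamma_n)=\ln n$ [7]. By (4) and (6),
$$2c_2+\Lambda(F_\rho)+\Lambda'(G_\rho)=0.$$
For $\rho\equiv1$, Theorem 10 shows that both functionals equal $-\frac12\ln2$. Hence $c_2=\frac12\ln2$, and $\Lambda(F_\rho)+\Lambda'(G_\rho)=-\ln2$ for every $\rho$.

Put $D_1=|\partial_xF|\,\partial_vG$ and $D_2=\partial_vF\,\partial_xG$. We claim that every pair $(F,G)$ satisfies
$$\int_I(D_1+D_2)\le1. \tag{16}$$
Suppose first that $F$ and $G$ are smooth, with nonvanishing partial derivatives. Two distinct points are comparable in one of the two orders, so they are separated by $F$ or by $G$. The map $(F,G)$ is thus injective into the unit square, and its Jacobian has absolute value $D_1+D_2$. This gives (16). The general case follows from the approximation (13) and Fatou's lemma.

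By (16) and $\ln u\le u-1$,
$$2\big(\Lambda(F)+\Lambda'(G)+\ln2\big)=\int\Big(\ln\frac{2D_1}\rho+\ln\frac{2D_2}\rho\Big)dP\le2\int_I(D_1+D_2)-2\le0.$$
The left side vanishes exactly when both functions are maximizers. It vanishes under (15). Conversely, if it vanishes, equality in $\ln u\le u-1$ forces (15).

Finally, let $g_1,g_2$ be continuous with zero integral on $[0,1]$, and put $\psi_j(u)=u+\varepsilon_j\int_0^ug_j$. Apply (16) to $(\psi_1\circ F_\rho,\psi_2\circ G_\rho)$. By (15) and Lemma 2, this gives
$$\varepsilon_1\varepsilon_2\int g_1(F_\rho)\,g_2(G_\rho)\,dP\le0$$
for small $\varepsilon_1,\varepsilon_2$ of either sign. The integral is therefore zero, which proves independence. ■

For a bivariate normal pair with correlation $\tau$, the map $(F_\rho,G_\rho)$ rotates the normal scores by $45^\circ$ and transforms the new coordinates to uniform variables. Theorems 3, 10 and 12 then give, under (2) and almost surely,
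$$\frac1n\sum_{i=1}^n\ln\hat p_i=-\frac12\ln n+\frac14\ln\frac{1+\tau}{1-\tau}+o(1).$$
The constant term is one half of Fisher's transform of the correlation.

## 10 Conclusions

We identified the limit of the multinomial ML estimator under the stochastic dominance principle, for densities of finite entropy and classes of length $o(n^{-1/(m+1)})$. In this regime the likelihood is governed by chains of mutually inconsistent objects, and such chains make no distinction between the attributes and the class. The limit maximizes a symmetric functional, overstates every attribute, and for Gaussian data replaces ordinary regression by geometric mean regression. The binary decomposition, introduced in [15] to obtain a unique solution, therefore has a different target from the multinomial likelihood it replaces.

We have not determined the limit when the class length is of the exact order $n^{-1/(m+1)}$. We have also not evaluated $c_d$ for $d\ge3$, although this constant does not affect the limit $F_\rho$.
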